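# A Short Proof of Robustness for Almost Isometric ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchholz and Schölkopf state that independent sources can be recovered from a nonlinear mixture with mean correlation at least $1-C\Theta_p^2$, where $\Theta_p$ measures in $L^p$ how far the mixing is from a local isometry. Their argument rests on the Friesecke–James–Müller rigidity theorem and a long expansion of the ICA contrast. We give a short proof that uses neither. Rigidity comes from a volume comparison, and whitening first reduces the ICA step to the stability of a nondegenerate extremum. We obtain the theorem with its original estimator, exponent and rate, except for undercomplete mixings with $p<2$. In that range we show that the published statement is false, and we prove it with the smallest valid exponent, $p=2$.

## 1 Introduction

Independent Component Analysis (ICA) seeks to recover independent latent variables from an observed mixture. This is possible for linear mixtures of non-Gaussian variables (Comon, 1994) and impossible for general nonlinear ones (Hyvärinen and Pajunen, 1999). Local isometries form a nonlinear class in which recovery remains possible (Horan et al., 2021).

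Since real mixings are at best nearly isometric, one would like this result to be stable. The main theorem of Buchholz and Schölkopf (2024, Theorem 5.11), whose paper we cite as [BS], gives such a guarantee. Their proof first applies the rigidity theorem of Friesecke et al. (2002) and then analyses perturbed linear ICA. We know of no other proof. Nelson et al. (2026) obtain a related result under a uniform bi-Lipschitz assumption. Conti et al. (2026) rederive the rigidity theorem, but from an approximation theorem and Korn's inequality.

We keep the two-step plan of [BS] and simplify both steps. Our contributions are the following.

1. We prove the required rigidity from scratch, by a change of variables and Euclidean geometry. No Korn inequality or elliptic regularity is involved.
2. We treat perturbed linear ICA with one mean value estimate. It replaces the joint Taylor expansions, the Riemannian Hessian computation and the correlation lemmas of [BS, Appendices B and F].
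3. We repair a gap in the undercomplete case. The published statement survives for $p\ge2$, and a counterexample shows that it fails for $p<2$.

Sections 2 and 3 describe the model and the range of exponents. Section 4 treats rigidity, and Section 5 treats ICA and states the main theorem. Its complete proof occupies Appendices A–C. The counterexample, which the proof does not use, is in Appendix D. Positive constants $c,C$ may vary between occurrences and never depend on the mixing.

## 2 Setting

Let $d\ge2$, which is needed for the exponent in [BS] to exceed one.

**Assumption 2.1.** The law $\mathbb P$ of $S$ has bounded connected support $\Omega\subset\mathbb R^d$, on which its density lies between two positive constants. The components $S_i$ are independent, with mean $0$ and variance $1$.

This is the normalization under which [BS] define their unmixing matrix. The set $\Omega$ is a box, whose boundary we ignore when convenient. We write $\|\cdot\|_r$ for the $L^r(\mathbb P)$ norm, which is equivalent to the Lebesgue norm on $\Omega$.

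We observe $X=f(S)$, where $f$ is a diffeomorphism from $\Omega$ onto a submanifold $M\subset\mathbb R^D$. The case $D>d$ is called undercomplete. Fix an orientation of $M$, the standard one if $D=d$. For a linear map $F$ between oriented $d$-dimensional Euclidean spaces, $\operatorname{dist}(F,\mathrm{SO})$ is its Frobenius distance to the orientation-preserving linear isometries.

An *unmixing* is any diffeomorphism $u$ from $M$ onto a subset of $\mathbb R^d$. In the notation of [BS] it is $g^{-1}$, with $g$ ranging over all diffeomorphisms onto $M$. Derivatives need not be continuous, since the fundamental theorem of calculus and the change of variables formula hold for everywhere differentiable maps (Rudin, 1987, Theorems 7.21 and 7.26).

## 3 Approximate Identifiability and the Range of Exponents

Following [BS], we measure the defect of the mixing by

$$\Theta_p(f)^p=\int_\Omega \operatorname{dist}^p(Df,\mathrm{SO})+\operatorname{dist}^p\big((Df)^{-1},\mathrm{SO}\big)\,ds,$$

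and we select an unmixing that minimizes

$$\mathcal E_p(u)=\mathbb E\operatorname{dist}^p(Du(X),\mathrm{SO}).$$

This functional depends only on the law of $X$. As in their theorem, a minimizer is assumed to exist. Recovery is measured by the mean correlation coefficient

$$\mathrm{MCC}(\hat S,S)=\max_\pi\frac1d\sum_i|\operatorname{corr}(S_i,\hat S_{\pi(i)})|,$$

where $\pi$ ranges over permutations.

The claim of [BS] is that linear ICA applied to $u(X)$ achieves $\mathrm{MCC}\ge1-C\Theta_p(f)^2$. Their exponent is

$$p_0=\frac{dq}{d+q}\in(1,d),$$

where $q\ge3$ bounds the growth of the contrast function.

Their proof uses the inequality [BS, Lemma C.3]

$$\operatorname{dist}(AB,\mathrm{SO})\le\tfrac32\operatorname{dist}(A,\mathrm{SO})+\tfrac32\operatorname{dist}(B,\mathrm{SO}),$$

which fails for $A=B=t\,\mathrm{Id}$ with $t>2$. The product of the two distances is missing on the right. For $p<2$ its integral is not controlled, and the theorem itself fails.

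**Proposition 3.1.** Let $D>d$ and $1<p<2$, and let $S$ be uniform on $[-\sqrt3,\sqrt3]^d$. There are mixings $f$ with arbitrarily small $\Theta_p(f)$ for which $\mathcal E_p$ has a minimizer $u$ such that

$$\mathrm{MCC}(Wu(X),S)\le1-c$$

for every matrix $W$ with nonzero rows.

The proof is in Appendix D. For example, the proposition contradicts the published statement for the contrast $x^4$ and $d\in\{2,3\}$. We therefore work with

$$p=\begin{cases}p_0,&D=d,\\ \max(p_0,2),&D>d.\end{cases}\tag{1}$$

This differs from the exponent of [BS] only where Proposition 3.1 forces a change.

## 4 Approximate linear Identifiability from a Volume Comparison

The geometric input is a pointwise estimate in terms of the Riesz potential

$$I\gamma(x)=\int_\Omega\gamma(z)\,|x-z|^{1-d}\,dz.$$

**Theorem 4.1.** Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let $T:\Omega\to\mathbb R^d$ be injective and differentiable. Put $\gamma=\max_i|\sigma_i-1|$, where $\sigma_i$ are the singular values of $DT$. There is a Euclidean isometry $L$ such that

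$$|T(x)-L(x)|\le C(\Omega)\,I\gamma(x)\qquad\text{for all }x\in\Omega.$$

Integration along segments shows that $T$ can hardly increase distances on average. It can hardly decrease them either. Indeed, it loses little volume, and among sets of a given volume a ball has the least mean distance to its centre. Distances to $d+1$ well-chosen points then determine $L$. Appendix A gives the details.

Estimates of this type originate with John (1961) and with Kohn (1982), who proved an $L^q$ bound for bi-Lipschitz maps. Our argument is in their tradition. In particular, the passage from pairwise distances to an isometry is known (Kohn, 1982, Proposition 3.13; Scott, 2026, Proposition 3.2), and we include a short proof. The summation over a chain of balls is standard (Hajłasz and Koskela, 2000).

Applying Theorem 4.1 to $u\circ f$ leads to the following result, proved in Appendix B.

**Theorem 4.2.** Suppose Assumption 2.1 holds. Let $q\ge3$, let $p$ be given by (1), and let $u$ minimize $\mathcal E_p$. If $\Theta_p(f)$ is sufficiently small, then $u\circ f=L+h$ for a Euclidean isometry $L$, where

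$$\mathbb E\big(|h(S)|^2+|h(S)|^q\big)\le C\,\Theta_p(f)^2.$$

This is weaker than the intermediate bound $\|h\|_q\le C\Theta_p(f)$ asserted in [BS], but it is all that the ICA step requires.

## 5 Perturbed linear ICA after Whitening

We use the conditions of [BS] on the contrast function.

**Assumption 5.1.** The function $G$ is even and three times differentiable, with $|G^{(j)}(x)|\le C_G(1+|x|)^{\max(d_g-j,0)}$ for $j\le3$. For every $i$,

$$\alpha_i=\mathbb E\big(S_iG'(S_i)-G''(S_i)\big)\ne0.$$

From now on $q=\max(d_g,3)$. For a centred random vector $\tilde X$ with covariance $\Sigma$, linear ICA looks for local extrema on the unit sphere of

$$H(w)=\mathbb E\,G\big(w^\top\Sigma^{-1/2}\tilde X\big).$$

**Theorem 5.2.** Suppose Assumptions 2.1 and 5.1 hold. Let $\tilde X=A(S+h)$, where $A$ is invertible and $h$ is a centred random vector with $\mathbb E(|h|^2+|h|^q)\le\eta^2$. For sufficiently small $\eta$, there is a matrix $W$ whose rows are strict local extrema of $H$ on the sphere, such that $\hat S=W\Sigma^{-1/2}\tilde X$ satisfies

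$$\|\hat S-S\|_2\le C\eta,\qquad \mathrm{MCC}(\hat S,S)\ge1-C\eta^2.$$

No other critical point of $H$ on the sphere lies within distance $c$ of a row.

The proof in Appendix C starts from the classical Hessian computation for linear ICA (Hyvärinen and Oja, 1998). Nelson et al. (2026) also whiten first and then use a nondegenerate Hessian, for uniformly bounded errors.

Theorems 4.2 and 5.2 combine to give the main result.

**Theorem 5.3.** Suppose Assumptions 2.1 and 5.1 hold, and let $p$ be given by (1). Let $u$ minimize $\mathcal E_p$ and put $\tilde X=u(X)-\mathbb Eu(X)$. If $\Theta_p(f)$ is sufficiently small, there is a matrix $W$ whose rows are strict local extrema of $H$ on the sphere, such that $\hat S=W\Sigma^{-1/2}\tilde X$ satisfies

$$\mathrm{MCC}(\hat S,S)\ge1-C\,\Theta_p(f)^2.$$

The constant and the smallness threshold depend only on $d$, $\Omega$, the density bounds, $q$, $C_G$ and the $\alpha_i$.

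We add three remarks.

- The matrix $W$ is the one specified in [BS, Theorem 5.7], as we check in Appendix C. As in [BS], other extrema of $H$ are not excluded.
- If the constants may depend on a bound for $|Df|$, the exponent $p_0$ works for every $D$. Minimality can then be weakened to $\mathcal E_{p_0}(u)\le C\Theta_{p_0}(f)^{p_0}$ (Remark B.1).
- Since $A$ is arbitrary in Theorem 5.2, sources with other means and variances are also covered, with Assumption 5.1 imposed on their standardization.

## 6 Conclusion

Robustness of almost isometric ICA follows from a volume comparison, two textbook inequalities and the stability of a nondegenerate extremum. In the undercomplete case the defects of mixing and unmixing multiply, which makes the exponent $2$ a true threshold. We have not addressed the existence of minimizers in general, or recovery from finite samples.

# Supplementary Material

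Beyond basic analysis, Appendices A–C use two standard inequalities on the box $\Omega$ (Ziemer, 1989, Chapters 2 and 4).

- **Hardy–Littlewood–Sobolev.** $\|I\phi\|_q\le C\|\phi\|_{p_0}$, since $1<p_0<d$ and $1/q=1/p_0-1/d$.
- **Sobolev–Poincaré.** Let $1\le r<d$, $m\ge1$ and $1/m\ge1/r-1/d$. If $v\in W^{1,r}(\Omega)$ vanishes with probability at least $1/2$, then $\|v\|_m\le C\|\nabla v\|_r$.

## A Proof of the rigidity estimate

We start with a single ball. Here $3B$ is the ball concentric with $B$ of three times the radius.

**Lemma A.1.** In the setting of Theorem 4.1, let $B$ be a ball of radius $r$ with $3B\subset\Omega$. There is an isometry $L$ with $\int_B|T-L|\le C(d)\,r\int_{3B}\gamma$.

*Proof.* By translation and scaling, let $B$ be the unit ball. We may assume that $\varepsilon=\int_{3B}\gamma$ is finite. Put

$$\Delta(x,y)=|T(x)-T(y)|-|x-y|.$$

*Distances are preserved on average.* For $x\in B$ and $|z|<2$ we have $\Delta(x,x+z)\le2\int_0^1\gamma(x+tz)\,dt$. Integrating first in $x$ and then in $z$ gives

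$$\int_B\int_{B(x,2)}\Delta_+\,dy\,dx\le C\varepsilon.\tag{2}$$

Now fix $x\in B$ and let $\psi(y)=(2-|T(y)-T(x)|)_+$. We have $|\det DT|\ge1-d\gamma$ and $0\le\psi\le2$. Since $T$ is injective, a change of variables yields

$$\int_{B(x,2)}\psi\le\int_{B(x,2)}\psi\,|\det DT|+2d\varepsilon\le\int_{\mathbb R^d}(2-|z|)_+\,dz+2d\varepsilon.$$

The last integral equals $\int_{B(x,2)}(2-|y-x|)\,dy$. Hence $\int_{B(x,2)}\Delta(x,y)\,dy\ge-2d\varepsilon$. Together with (2), the identity $|\Delta|=2\Delta_+-\Delta$ and the inclusion $B\subset B(x,2)$, this gives

$$\int_B\int_B|\Delta|\le C\varepsilon.\tag{3}$$

*Distances determine the isometry.* Draw $x_0,\dots,x_d$ independently and uniformly from small balls around $0,e_1/2,\dots,e_d/2$. Their radius depends only on $d$ and is so small that the matrix $V$ with columns $x_i-x_0$ has $|V^{-1}|\le C$.

Let $m(x)$ be the sum of $|\Delta|$ over all pairs from $x_0,\dots,x_d,x$. By (3), the expectation of $\int_Bm$ is at most $C\varepsilon$. Fix points for which $\int_Bm\le C\varepsilon$, and translate both spaces so that $x_0=T(x_0)=0$. Let $A$ be the linear map with $Ax_i=T(x_i)$, and let $R$ be the orthogonal factor in a polar decomposition of $A$. It suffices to show that $|T(x)-Rx|\le Cm(x)$ on $B$.

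If $m=m(x)\ge1$, then $|T(x)-Rx|\le2|x|+m\le5m$. If $m<1$, all the points and their images have norm at most $3$. By polarization, $T$ preserves their inner products up to $O(m)$. Since $|V^{-1}|\le C$, it follows that

$$A^\top A=\mathrm{Id}+O(m),\qquad A^\top T(x)=x+O(m).$$

The first relation gives $A=R+O(m)$, because $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$. The second then gives $R^\top T(x)=x+O(m)$. ∎

*Proof of Theorem 4.1.* Fix a ball $B_0$ of radius $r_0$ with $3B_0\subset\Omega$, and let $L=L_0$ be its isometry from Lemma A.1. Put $\lambda=1-r_0/(2\operatorname{diam}\Omega)$.

Given $x$ with $I\gamma(x)<\infty$, consider the balls $B_k=x+\lambda^k(B_0-x)$ of radii $r_k=\lambda^kr_0$. By convexity $3B_k\subset\Omega$, so the lemma provides isometries $L_k$ with

$$r_k^{-d}\int_{B_k}|T-L_k|\le C\varepsilon_k,\qquad \varepsilon_k=r_k^{1-d}\int_{3B_k}\gamma.$$

A point $z$ lies in $3B_k$ only if $r_k\ge c|x-z|$. Summing a geometric series gives $\sum_k\varepsilon_k\le C\,I\gamma(x)$.

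The intersection $B_k\cap B_{k+1}$ contains a ball of radius $r_k/2$ within distance $Cr_k$ of $x$. Scaling and equivalence of norms on the space of affine maps give

$$|L_k(x)-L_{k+1}(x)|\le Cr_k^{-d}\int_{B_k\cap B_{k+1}}|L_k-L_{k+1}|\le C(\varepsilon_k+\varepsilon_{k+1}).$$

Finally, $L_k(x)\to T(x)$, as one sees by averaging

$$|L_k(x)-T(x)|\le|x-y|+|L_k(y)-T(y)|+|T(y)-T(x)|$$

over $y\in B_k$. Summing the differences over $k$ proves the theorem. ∎

## B Proof of approximate linear identifiability

*Proof of Theorem 4.2.* Write $\Theta=\Theta_p(f)\le1$ and $T=u\circ f$, and put

$$F=(Du)\circ f,\qquad a=\operatorname{dist}(Df,\mathrm{SO}),\qquad b=\operatorname{dist}(F,\mathrm{SO}).$$

Since $\mathcal E_p(u)\le\mathcal E_p(f^{-1})$, we have $\|a\|_p+\|b\|_p\le C\Theta$. The singular values of $DT=F\,Df$ lie between $1-a-b$ and $(1+a)(1+b)$. Theorem 4.1 and the Hardy–Littlewood–Sobolev inequality therefore give $T=L+h$ with

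$$|h|\le C\,I(a+b)+C\,I(ab),\qquad\|I(a+b)\|_q\le C\Theta.\tag{4}$$

**The case $D=d$.** The identity is an unmixing with $\mathcal E_p=0$, so $b=0$ almost everywhere. Then (4) gives $\|h\|_q\le C\Theta$, which proves the claim.

**The case $D>d$.** Now $p\ge2$, so $\|I(ab)\|_1\le C\|ab\|_1\le C\Theta^2$. Using $\min(x+y,1)^2\le2x^2+2y$ for $x,y\ge0$ in (4), we get

$$\mathbb E\min(|h|,1)^2\le C\Theta^2.\tag{5}$$

Translate $u$ so that $L(0)=0$. Put $\rho=1+\sup_\Omega|s|$, and let $\chi$ be the indicator of $\{|T|>\rho\}$. On this set $|h|>1$, so $\mathbb E\chi\le C\Theta^2$. Moreover,

$$|h|^2+|h|^q\le C\min(|h|,1)^2+C(|T|-\rho)_+^q.$$

By (5), it remains to prove

$$\mathbb E(|T|-\rho)_+^q\le C\Theta^2.\tag{6}$$

We combine a first variation with the Sobolev inequality, as in one step of the iteration of Moser (1960). To keep all terms finite, we use the truncation

$$t(r)=\frac{N(r-\rho)_+}{N+(r-\rho)_+},\qquad\tau=t(|T|),\qquad\mu=\mathbb E\tau^q.$$

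It satisfies $0\le t'\le1$ and $rt'(r)\le t(r)+\rho$. The constants below do not depend on $N$.

*First variation.* The vector field $\xi(y)=t(|y|)^qy$ is $C^1$ with bounded symmetric derivative, and $K=D\xi(T)$ satisfies

$$\tau^q\,\mathrm{Id}\le K\le C(\tau^q+\chi)\,\mathrm{Id}.$$

For small $|\epsilon|$, the map $(\mathrm{id}+\epsilon\xi)\circ u$ is again an unmixing. Let $Q$ be a measurable choice of a nearest point to $F$ in $\mathrm{SO}$. By minimality of $u$, the function $\epsilon\mapsto\mathbb E|F+\epsilon KF-Q|^p$ has a local minimum at $0$. We differentiate and write $KF=K(F-Q)+KQ$ to obtain

$$0=\mathbb E\,b^{p-2}\langle F-Q,KF\rangle\ge\mathbb E\,\tau^qb^p-C\,\mathbb E(\tau^q+\chi)b^{p-1}.$$

Young's inequality $Cb^{p-1}\le\frac12b^p+C'$ now gives

$$\mathbb E\,\tau^qb^p\le C(\mu+\mathbb E\chi+\mathbb Eb^p)\le C(\mu+\Theta^2).\tag{7}$$

*Sobolev inequality.* The function $v=\tau^{1+q/p}$ vanishes with probability at least $1/2$ for small $\Theta$, and

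$$|\nabla v|\le C\,\chi(1+a)\cdot\tau^{q/p}(1+b).$$

Apply the Sobolev–Poincaré inequality with $r=p/2\in[1,d)$ and $1/m=1/p+1/q$. This is allowed because $p\ge p_0$. Since $v^m=\tau^q$, Hölder's inequality and (7) yield

$$\mu^{1/p+1/q}=\|v\|_m\le C\|\chi(1+a)\|_p\,\|\tau^{q/p}(1+b)\|_p\le C\Theta^{2/p}(\mu+\Theta^2)^{1/p}.$$

If $\mu>\Theta^2$, this implies $\mu\le C\Theta^{2q/p}\le C\Theta^2$, as $p\le q$. So $\mu\le C\Theta^2$ in every case. Letting $N\to\infty$ proves (6). ∎

**Remark B.1.** If $|Df|$ is bounded by a fixed constant, then $ab\le Cb$, and (4) alone gives $\|h\|_q\le C\Theta_{p_0}(f)$. This uses only $\|b\|_{p_0}\le C\Theta_{p_0}(f)$.

## C Proofs for perturbed linear ICA and the main theorem

*Proof of Theorem 5.2.* The covariance of $S+h$ is $\Lambda=\mathrm{Id}+O(\eta)$, and $\Sigma=A\Lambda A^\top$. Hence $R=\Sigma^{-1/2}A\Lambda^{1/2}$ is orthogonal, and

$$\Sigma^{-1/2}\tilde X=R(S+k),\qquad k=\Lambda^{-1/2}(S+h)-S.$$

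Since $S$ is bounded, $|k|\le C(\eta+|h|)$ and $\mathbb E(|k|^2+|k|^q)\le C\eta^2$.

We compare the two $C^2$ functions

$$H_1(v)=H(Rv)=\mathbb E\,G(v^\top(S+k)),\qquad H_0(v)=\mathbb E\,G(v^\top S).$$

For $|v|\le1$ and $j=1,2$, the derivative in $z$ of $G^{(j)}(v^\top z)z^{\otimes j}$ is bounded by $C(1+|z|)^{q-1}$. The mean value inequality gives

$$|D^jH_1(v)-D^jH_0(v)|\le C\,\mathbb E(|k|+|k|^q)\le C\eta.\tag{8}$$

Fix $i$. Replacing $G$ by $-G$ if necessary, assume $\alpha_i>0$. Parametrize the sphere near $e_i$ by $v(t)=t+\sqrt{1-|t|^2}\,e_i$ with $t\perp e_i$, and put $\phi_0=H_0\circ v$ and $\phi_1=H_1\circ v$. For $j,l\ne i$, independence gives

$$\partial_j\phi_0(0)=\mathbb E\,G'(S_i)S_j=0,$$

$$\partial_j\partial_l\phi_0(0)=\mathbb E\,G''(S_i)S_jS_l-\delta_{jl}\,\mathbb E\,G'(S_i)S_i=-\alpha_i\delta_{jl}.$$

The bound on $G'''$ makes $D^2\phi_0$ Lipschitz near $0$. By (8), there is thus a fixed $\kappa\in(0,1/2)$ such that, for small $\eta$,

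$$|\nabla\phi_1(0)|\le C\eta,\qquad D^2\phi_1\le-\tfrac12\alpha_i\,\mathrm{Id}\quad\text{on }|t|\le\kappa.$$

On this ball $\phi_1(t)\le\phi_1(0)+C\eta|t|-\frac14\alpha_i|t|^2$. The maximizer $t_i$ of $\phi_1$ over the ball therefore has $|t_i|\le C\eta$ and lies in the interior. By strict concavity it is the only critical point there.

Let $w_i=Rv(t_i)$ be the $i$-th row of $W$. Then $\hat S_i=v(t_i)^\top(S+k)$, so $\|\hat S_i-S_i\|_2\le C\eta$. Both variables are centred with unit variance, whence

$$\operatorname{corr}(\hat S_i,S_i)=1-\tfrac12\|\hat S_i-S_i\|_2^2\ge1-C\eta^2.$$

Averaging over $i$ completes the proof. ∎

*Proof of Theorem 5.3.* Take $L$ and $h$ from Theorem 4.2, and let $A$ be the orthogonal linear part of $L$. Then

$$\tilde X=A\big(S+A^\top(h-\mathbb Eh)\big).$$

Centring at most doubles the $L^2$ and $L^q$ norms, so Theorem 5.2 applies with $\eta=C\Theta_p(f)$. ∎

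In [BS], the rows of $W$ are specified as the local extrema within $O(\eta)$ of the rows of $\bar W=A_*^{-1}(A_*A_*^\top)^{1/2}$, where $A_*=\mathbb E\tilde XS^\top$. Here $A_*=A+O(\eta)$ and $R=A$, so both $\bar W$ and our $W$ equal $A^\top+O(\eta)$. By the uniqueness in Theorem 5.2, the two definitions agree.

## D A counterexample for undercomplete mixings with $p<2$

Let $D>d$, $1<p<2$ and $\Omega=[-\sqrt3,\sqrt3]^d$. This appendix uses two further published results.

- Every $C^1$ field of positive definite matrices on $\Omega$ equals $Dg^\top Dg$ for some $C^1$ embedding $g:\Omega\to\mathbb R^D$ (Nash, 1954; Kuiper, 1955).
- Let $\varphi(t)=\min(t^2,t^p)$, and let $V$ be a bounded connected Lipschitz domain. Every $\Phi\in W^{1,p}(V,\mathbb R^d)$ admits $R\in\mathrm{SO}(d)$ with
$$\int_V\varphi(|D\Phi-R|)\le C\int_V\varphi\big(\operatorname{dist}(D\Phi,\mathrm{SO})\big).\tag{9}$$
This is Theorem 1.1 of Conti et al. (2014) with exponents $p$ and $2$, after splitting the distance at level $1$.

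We turn a small ball by half a revolution, using a radius-dependent rotation as in Hyvärinen and Pajunen (1999). We then choose the metric of $M$ so that this configuration minimizes $\mathcal E_p$.

*Proof of Proposition 3.1.* Let $\kappa,\delta>0$ be small and put $\epsilon=\delta^{1-p/2}$.

**The transition map.** Let $T=T_1\circ T_2$, with smooth factors defined as follows.

- $T_2(s)=\zeta(|s|)s/|s|$, where $\zeta(r)=(1-\kappa)r$ for $r\le\frac12$, $\zeta(r)=r$ for $r\ge\frac12+\delta$, and $\frac12\le\zeta'\le C/\delta$.
- $T_1$ rotates the first two coordinates of $y$ by an angle depending on $|y|$. The angle is $\pi$ for $|y|\le(1-\kappa)/2$ and $0$ for $|y|\ge\frac12$.

The map $T_1$ preserves volume and does not depend on $\delta$. On the shell $\frac12\le|s|\le\frac12+\delta$, the Jacobian $j=\det DT$ is comparable to $\zeta'$, so

$$j\le C/\delta,\qquad|DT|\le C_\kappa\,j,\qquad|(DT)^{-1}|\le C_\kappa.\tag{10}$$

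Put $J=j\circ T^{-1}$. Let $U$ be the unit ball and $V$ the interior of $\Omega\setminus U$. Then $J=1$ near $\overline V$.

**The metric.** Write $\Psi=\operatorname{dist}^p(\cdot,\mathrm{SO})$. For symmetric positive definite $B=\mathrm{Id}+N$, the gradient of $F\mapsto\Psi(FB)$ at $F=\mathrm{Id}$ is

$$\Gamma(B)=p|N|^{p-2}NB.$$

Fix a smooth $\psi$, compactly supported in the interior of $\Omega$ and equal to $|y|^2/(2d-2)$ near $\overline U$. The symmetric field $\sigma=(\operatorname{tr}D^2\psi)\,\mathrm{Id}-D^2\psi$ is divergence free and equals $\mathrm{Id}$ near $\overline U$. We define $B(y)$ by

$$\Gamma(B)=\epsilon J\sigma.\tag{11}$$

On $U$ we take the unique solution $B=\beta\,\mathrm{Id}$ with $\beta>1$. It satisfies

$$c\,\epsilon J\le\beta^p\le C(1+\epsilon J).\tag{12}$$

On $V$ we use the variable $K=|N|^{p-2}N$, in which $\Gamma=pK+p|K|^{(2-p)/(p-1)}K^2$. The inverse function theorem gives a unique small solution, with $|N|^{p-1}\le C\epsilon$. The two definitions agree near $\partial U$, so $B$ is $C^1$.

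Choose an embedding $g$ with $Dg^\top Dg=B^{-2}$, and orient its image by $g$. Set $f=g\circ T$ and $u=g^{-1}$.

**Minimality of $u$.** Consider the remainder

$$\mathcal R_B(F)=\Psi(FB)-\Psi(B)-\langle\Gamma(B),F-\mathrm{Id}\rangle.$$

On $U$ we have $\mathcal R_B\ge0$. Indeed, $\Psi$ dominates the $p$-th power of the distance to the operator norm unit ball. That function is convex and agrees with $\Psi$ near $\beta\,\mathrm{Id}$.

On $V$ we claim that

$$\mathcal R_B(F)\ge c\,\varphi\big(\operatorname{dist}(F,\mathrm{SO})\big)-C\epsilon\,\varphi(|F-\mathrm{Id}|).\tag{13}$$

If $\operatorname{dist}(F,\mathrm{SO})\ge\frac12$, this follows for small $\epsilon$ from $\Psi(FB)\ge2^{-p}\Psi(F)$ and $\Psi(B)+|\Gamma(B)|\le C\epsilon$.

Otherwise $\Psi(FB)=|n|^p$ with $n=(BF^\top FB)^{1/2}-\mathrm{Id}$. Since $1<p<2$, the function $|\cdot|^p$ is strongly convex on bounded sets, so

$$|n|^p-|N|^p\ge p|N|^{p-2}\langle N,n-N\rangle+c|n-N|^2.$$

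Taylor expansion of $n$ at $F=\mathrm{Id}$ shows that the first term on the right is $\langle\Gamma(B),F-\mathrm{Id}\rangle+O(\epsilon|F-\mathrm{Id}|^2)$. Also,

$$|n-N|\ge c|B(F^\top F-\mathrm{Id})B|\ge c\operatorname{dist}(F,\mathrm{SO}).$$

This proves (13).

Every unmixing with finite $\mathcal E_p$ has the form $\Phi\circ u$ with $\Phi\in W^{1,p}(\Omega,\mathbb R^d)$. Rotating $\Phi$ does not change $\mathcal E_p$, so we may assume $R=\mathrm{Id}$ in (9). Since $Dg\,B$ is an isometry onto the tangent space, a change of variables and (11) give

$$|\Omega|\big(\mathcal E_p(\Phi\circ u)-\mathcal E_p(u)\big)=\int_\Omega\frac{\Psi(D\Phi\,B)-\Psi(B)}J=\int_\Omega\frac{\mathcal R_B(D\Phi)}J+\epsilon\int_\Omega\langle\sigma,D\Phi-\mathrm{Id}\rangle.$$

The last integral vanishes by integration by parts. The preceding one is nonnegative for small $\epsilon$, by (9), (13) and $\mathcal R_B\ge0$ on $U$. Hence $u$ is a minimizer.

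**Smallness of the defect.** Up to an isometry, $Df=B(T)^{-1}DT$. Off the shell, the integrand of $\Theta_p(f)^p$ is at most $C(\kappa+\epsilon)^p$. On the shell, (10) and (12) bound it by

$$C\big(1+\beta^{-p}|DT|^p+\beta^p|(DT)^{-1}|^p\big)\le C_\kappa\big(1+j^{p-1}/\epsilon+\epsilon j\big).$$

The shell has volume $O(\delta)$, so

$$\Theta_p(f)^p\le C(\kappa+\epsilon)^p+C_\kappa\big(\delta+\delta^{2-p}/\epsilon+\epsilon\big)\le C\kappa^p+C_\kappa\,\delta^{1-p/2}.$$

This is arbitrarily small if we choose first $\kappa$ and then $\delta$ small.

**Failure of recovery.** As $\kappa,\delta\to0$, the vector $u(X)=T(S)$ converges in $L^2$ to $T_0(S)$. Here $T_0$ changes the signs of $s_1,s_2$ on $|s|<\frac12$ and is the identity elsewhere. The vector $T_0(S)$ has identity covariance, and $S_1$ is not an affine function of it. Thus the largest correlation of $S_1$ with a linear function of $u(X)$ converges to a number below $1$. This bounds the MCC away from $1$, uniformly in $W$. ∎
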